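# Sharp Limits of Positive Filters of Given Degree in $L_{2+}$ Induced Norm Analysis of Single-Input LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{2+}$ induced norm is the $L_2$ gain over nonnegative inputs. It can be bounded from above by attaching an internally positive filter to the system and solving a copositive program (COP), or a semidefinite program (SDP) that approximates it. For stable single-input continuous-time systems, we determine how far below the $L_2$ induced norm these bounds can go, over all such filters with $N$ states. The infimum of the squared ratio is exactly $1/(1+\cos^{N+1}\frac{\pi}{N+1})=\frac12+\frac{\pi^2}{8N}+O(N^{-2})$ for the SDP, and $\frac12+\Theta(N^{-3/2})$ for the COP. Jordan-block filters attain the first value, and the order of the second, on resonators with vanishing damping. In that limit, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1})$ states with the SDP and $\Theta(\varepsilon^{-2/3})$ states with the COP, whereas $O(\varepsilon^{-1/2})$ states suffice for an externally positive filter.

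## I. Introduction

Small-gain tests for feedback loops with nonnegative nonlinearities, such as rectified linear units, lead to the $L_{2+}$ induced norm $\|G\|_{2+}$. For a single-input system, static copositive multipliers give only the trivial bound $\|G\|_2$. Ebihara et al. [1] removed this obstacle by passing the input through a positive filter. They proposed a Jordan-block filter and proved that the resulting COP and SDP bounds do not increase with its degree $N$. The subsequent paper [2] proves that $\|G\|_{2+}\ge\|G\|_2/\sqrt2$, with the best possible constant, and lists the accuracy of the bounds as a topic for future work.

These works leave two points unresolved.

- (i) The filter is chosen by hand. They do not say whether another positive filter of the same degree, for instance one with internal feedback, could do much better.
- (ii) The uniform floor $\|G\|_2/\sqrt2$ does not involve $N$. It says neither how many states a given improvement costs nor how many are lost by replacing the COP with the SDP.

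We address both points through the largest improvement that $N$ states can deliver on a single-input system. Theorem 1 gives this improvement in closed form for the SDP. For $N\ge2$, it also shows that on resonators with vanishing damping the optimal filter is essentially unique: it is the Jordan filter with an explicit pole. Theorem 2, the main result, gives the sharp exponent $3/2$ for the COP. Its lower bound holds for the exact copositive cone, and hence for every inner approximation of it.

Theorem 1 adapts the invariant polygon argument of Dmitriev and Dynkin [3], and its constant is that of the secant condition for cyclic feedback [4]. Impulse responses of positive filters are multiples of phase-type densities [5]. Among these, the Erlang density of the Jordan filter is known to be the least variable [6], [7] and to have the steepest increase [8]. The latter result limits growth on the time scale $1/N$. Theorem 2 needs a local estimate on the longer scale $1/\sqrt N$, which we prove in the appendix.

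*Notation.* We write $x_\pm=\max(\pm x,0)$ and $j=\sqrt{-1}$. The letter $C$ denotes a positive absolute constant that may change from line to line. Constants in $O(\cdot)$ are absolute. The cones of symmetric matrices that are positive semidefinite, entrywise nonnegative, and copositive are $\mathcal{PSD}$, $\mathcal{NN}$, and $\mathcal{COP}$. Here $Q$ is copositive if $x^TQx\ge0$ for all $x\ge0$.

## II. Preliminaries

### A. Systems and Positive Filters

Throughout, $G:w\mapsto z$ is a stable finite-dimensional continuous-time LTI system with one input and any number of outputs. Its norms are
$$\|G\|_2=\max_{\omega\in[0,\infty]}|G(j\omega)|,\qquad \|G\|_{2+}=\sup\{\|z\|_2:\ w\ge0,\ \|w\|_2=1\}.$$

A *positive filter of degree* $N\ge1$ is a system $\dot x_p=A_px_p+B_pw$, where $A_p\in\mathbb R^{N\times N}$ is Hurwitz and Metzler (nonnegative off the diagonal) and $B_p\ge0$. Let $\mathcal F_N$ be the set of these filters. Let $\mathcal H_N$ be the set of entries $h_i(t)$ of their impulse responses $e^{A_pt}B_p$.

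The *Jordan filter* with pole $\alpha<0$ has the Jordan block with eigenvalue $\alpha$ as $A_p$ and the last unit vector as $B_p$. Its impulse responses are $t^ke^{\alpha t}/k!$ for $0\le k<N$.

### B. Upper Bounds by Positive Filters

Append the state of $F\in\mathcal F_N$ to that of $G$, and let $(A_a,B_a,C_a,D_a)$ be the resulting realization of $w\mapsto z$. By [1, Theorem 1], $\|G\|_{2+}\le\gamma$ whenever a symmetric $P$ and a copositive $Q$ of size $N+1$ satisfy
$$\begin{bmatrix}PA_a+A_a^TP+C_a^TC_a&PB_a+C_a^TD_a\\ *&D_a^TD_a-\gamma^2\end{bmatrix}+\begin{bmatrix}0&0\\0&Q\end{bmatrix}\preceq0,\tag{1}$$
where $Q$ acts on $(x_p,w)$. Let $\gamma_{\mathcal K}(G,F)$ be the infimum of such $\gamma>0$ with $Q\in\mathcal K$. We write $\gamma_{\rm COP}$ for $\mathcal K=\mathcal{COP}$ and $\gamma_{\rm SDP}$ for $\mathcal K=\mathcal{PSD}+\mathcal{NN}$. Put
$$\Psi(s)=\begin{bmatrix}(sI-A_p)^{-1}B_p\\1\end{bmatrix},\qquad f_Q(\omega)=\Psi(j\omega)^*Q\Psi(j\omega).$$
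Since $A_a$ is Hurwitz, the KYP lemma [9] applies. Inequality (1) implies $|G(j\omega)|^2+f_Q(\omega)\le\gamma^2$ on $[0,\infty]$, and the strict form of this inequality implies (1) for some $P$. Therefore
$$\gamma_{\mathcal K}(G,F)^2=\inf_{Q\in\mathcal K}\ \max_{\omega\in[0,\infty]}\big(|G(j\omega)|^2+f_Q(\omega)\big).\tag{2}$$

## III. Limits of Filters of Given Degree

### A. Problem Description

For each $N$ and each of the two cones, we seek the infimum of $\gamma_{\mathcal K}(G,F)^2/\|G\|_2^2$ over $G\ne0$ and $F\in\mathcal F_N$. It is at least $1/2$ by [2, Theorem 3]. The question is specific to one input: for the two-input gain $[\,1\ \ {-1}\,]$, a static multiplier already gives the ratio $1/2$.

### B. Motivating Example: Lightly Damped Resonators

Consider
$$R_\zeta(s)=\frac{2\zeta s}{s^2+2\zeta s+1},\qquad \zeta>0,\qquad\|R_\zeta\|_2=1.$$
The half-wave input $(\sin t)_+$ has half of its power at frequency $1$ (cf. [2, Section 5]). Conversely, the inequality $w(t)w(t-\pi)\ge0$ would allow $\frac12\cos\pi\omega$ in place of $f_Q$ in (2), which gives the value $1/2$ as $\zeta\to0$. The issue is thus how well $N$ positive states can substitute for a delay.

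### C. Basic Results

We call $\mu_0,\mu_1,\dots\ge0$ *admissible weights* for $(F,\mathcal K)$ if $\sum_n\mu_n=1$ and $\sum_n\mu_nf_Q(n)\ge0$ for every $Q\in\mathcal K$.

**Lemma 1.**

- (a) Admissible weights give $\gamma_{\mathcal K}(G,F)^2\ge\mu_1|G(j)|^2$.
- (b) If every $F\in\mathcal F_N$ has admissible weights with $\mu_1\ge\rho$, then $\gamma_{\mathcal K}(G,F)^2\ge\rho\|G\|_2^2$ for all $G$ and all $F\in\mathcal F_N$.
- (c) For $Q\in\mathcal K$, we have $\limsup_{\zeta\to0}\gamma_{\mathcal K}(R_\zeta,F)^2\le\max\{\max_\omega f_Q(\omega),\,1+f_Q(1)\}$.

*Proof of Lemma 1.* For (a), bound the maximum in (2) below by the weighted average.

For (b), let $|G(j\omega)|$ peak at $\omega_0$. If $\omega_0\in\{0,\infty\}$, then $\Psi(j\omega_0)\ge0$, so $f_Q(\omega_0)\ge0$ and $\gamma_{\mathcal K}\ge\|G\|_2$. Otherwise rescale time so that $\omega_0=1$. This preserves $\mathcal F_N$, and (a) applies.

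For (c), note that $f_Q$ is continuous, that $|R_\zeta(j\omega)|\le1$, and that $R_\zeta(j\omega)\to0$ uniformly for $\omega\geq 0$ outside any neighborhood of $1$. ∎

## IV. Exact Limit for the SDP Bound

**Theorem 1.** Let $\kappa_N=\cos^{N+1}\frac{\pi}{N+1}$.

- (i) Every stable single-input $G$ and every $F\in\mathcal F_N$ satisfy $\gamma_{\rm SDP}(G,F)^2\ge\|G\|_2^2/(1+\kappa_N)$.
- (ii) Let $N\ge2$ and $F\in\mathcal F_N$. Then $\gamma_{\rm SDP}(R_\zeta,F)^2\to1/(1+\kappa_N)$ as $\zeta\to0$ if and only if $F$ is the Jordan filter with $\alpha=-\cot\frac{\pi}{N+1}$, up to permutation and positive scaling of the states.

The proof rests on a lemma about phase lags. Let $H_0=1$, and let $H_i$ be the Laplace transform of $h_i$. If $H_i(0)=0$, then $h_i\equiv0$ and we omit the index $i$. Put $\varphi_i=H_i(j)/H_i(0)$ and
$$\kappa(F)=\max_{i,k}\big(\operatorname{Re}\varphi_i\bar\varphi_k\big)_-.$$

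**Lemma 2.** We have $\kappa(F)\le\kappa_N$. For $N\ge2$, equality forces $F$ to be the filter in Theorem 1(ii).

*Proof of Lemma 2.* Write $A_p=(a_{ik})$ and $B_p=(a_{i0})$. Evaluating $sH_i=\sum_{k\ge0}a_{ik}H_k$ at $s=0$ and $s=j$ gives, for $i\ge1$,
$$j\varphi_i=\sum_{k\ne i}q_{ik}(\varphi_k-\varphi_i),\qquad q_{ik}=\frac{a_{ik}H_k(0)}{H_i(0)}\ge0,\tag{3}$$
with $q_i:=\sum_{k\ne i}q_{ik}=-a_{ii}>0$. Let $\mathcal P$ be the convex hull of $0$ and all the $\varphi_i$. By (3), $(1+j/q_i)\varphi_i\in\mathcal P$.

Let $v\notin\{0,1\}$ be a vertex of $\mathcal P$. The tangent cone at $v$ has opening less than $\pi$ and contains $jv$ and $-v$. The next vertex $v'$ in counterclockwise order therefore satisfies $\arg((v'-v)/v)\in(0,\pi/2]$. In particular $|v'|>|v|$, so repeating this step must lead to the vertex $1$. Hence the nonzero vertices can be listed as $v_0=1,v_1,\dots,v_m$, with $m\le N$ and
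$$v_i=r_ie^{-j\theta_i}v_{i-1},\qquad0<\theta_i<\pi/2,\qquad0<r_i\le\cos\theta_i.$$

The minimum of $\operatorname{Re}a\bar b$ over $a,b\in\mathcal P$ is attained at two vertices. Suppose that it is negative and attained at $v_l,v_{l'}$ with $l<l'$. Put $\Theta=\theta_{l+1}+\dots+\theta_{l'}$, and define $\theta_*\in[0,\pi/2)$ by $\cos\theta_*=-\cos\Theta$. Then $\Theta+\theta_*\ge\pi$, and
$$-\operatorname{Re}v_l\bar v_{l'}\le\cos\theta_*\prod_{i=l+1}^{l'}\cos\theta_i\le\kappa_N.$$
For the last step, pad the angles with zeros to a list of length $N+1$, and use that $\log\cos$ is decreasing and strictly concave.

Equality requires $l=0$, $l'=N$, $\theta_i=\theta:=\pi/(N+1)$, and $r_i=\cos\theta$. After relabeling, $\varphi_i=v_i=(1+j\tan\theta)^{-i}$. The edge from $\varphi_i$ to $\varphi_{i-1}$ is perpendicular to $\varphi_i$. So $\operatorname{Re}(\varphi_k-\varphi_i)\bar\varphi_i$ is zero for $k=i-1$ and negative for all other $k\ne i$. Multiplying (3) by $\bar\varphi_i$ and taking real parts gives $q_{ik}=0$ for those other $k$. Then (3) gives $q_{i,i-1}=q_i=\cot\theta$, which describes the stated filter. ∎

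*Proof of Theorem 1.* Take $\mu_1=1/(1+\kappa(F))$ and $\mu_0=1-\mu_1$. The matrix
$$Z=\mu_0\Psi(0)\Psi(0)^T+\mu_1\operatorname{Re}\Psi(j)\Psi(j)^*$$
is positive semidefinite and entrywise nonnegative. Thus $\mu_0f_Q(0)+\mu_1f_Q(1)=\operatorname{tr}QZ\ge0$ for $Q\in\mathcal{PSD}+\mathcal{NN}$. Lemmas 1 and 2 now give (i) and the necessity in (ii).

For the stated Jordan filter, a nonnegative multiple of the product of $w$ and the first state gives
$$f_Q(\omega)=\frac{\operatorname{Re}(1+j\omega\tan\theta)^{-N}}{1+\kappa_N},\qquad\theta=\frac{\pi}{N+1}.$$
This is at most $1/(1+\kappa_N)$, and $f_Q(1)=-\kappa_N/(1+\kappa_N)$. Lemma 1(c) and part (i) give sufficiency. ∎

**Remark 1.** The two cones coincide in size at most four [10]. Theorem 1 therefore also holds for the COP when $N\le3$. In particular, a filter of degree one never improves on $\|G\|_2$.

## V. Sharp Order for the COP Bound

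**Theorem 2.** There are absolute constants $c,C>0$ such that the following hold for all $N\ge1$.

- (i) Every stable single-input $G$ and every $F\in\mathcal F_N$ satisfy
$$\gamma_{\rm COP}(G,F)^2\ge\big(\tfrac12+cN^{-3/2}\big)\|G\|_2^2.$$
- (ii) The Jordan filter $F$ of degree $N$ with $\alpha=-N/(3\pi)$ satisfies
$$\limsup_{\zeta\to0}\gamma_{\rm COP}(R_\zeta,F)^2\le\tfrac12+CN^{-3/2}.$$

For a real bounded continuous function $v$ on $[0,\infty)$, define
$$x(v)=\int_0^\infty e^{A_pt}B_p\,v(t)\,dt,\qquad z_p(v)=\begin{bmatrix}x(v)\\v(0)\end{bmatrix}.$$
Thus $z_p(v)$ is the present filter output if $v(t)$ was the input $t$ time units ago. We have
$$f_Q(\omega)=\sum_{v\in\{\cos\omega t,\ \sin\omega t\}}z_p(v)^TQz_p(v).\tag{4}$$

### A. Lower Bound for Arbitrary Positive Filters

No nonnegative periodic input has more than half of its power at frequency $1$. To exceed one half, we give the half-wave narrow negative dips that no filter in $\mathcal F_N$ can detect. Dips in the recent past would be detected, so they must be avoided while the second moments remain shift invariant. The next two lemmas supply these two ingredients. The first is proved in the appendix.

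**Lemma 3.** Let $h\in\mathcal H_N$, $0<\sigma\le1/(500\sqrt N)$, $0<\epsilon\le1$, and $t_0\ge1$. Then
$$\int_{t_0}^{t_0+\sigma}h\,dt\le\frac{57}{\epsilon\sigma}\int_{t_0-1}^{t_0}(t_0-t)h\,dt+2\epsilon\int_{t_0}^{t_0+63\sigma}h\,dt+3e^{-1/\sigma}\int_{t_0-1}^\infty e^{-(t-t_0+1)}h\,dt.$$

Let $M$ be a large integer, $d=\pi/M$, $u(t)=(\sin t)_+$, and $u_i=u(id)$. Sequences on this grid are $2M$-periodic, and $\mathbb E_p$ denotes the average over one period of $p$.

**Lemma 4.** For all sufficiently large $M$, there are numbers $\eta_i(p)$, periodic in $i$ and $p$, such that:

- (a) $\mathbb E_p[\eta_i(p)u_{p-l}+\eta_l(p)u_{p-i}]=2\cos((i-l)d)$;
- (b) $\eta_i(p)=0$ unless $p-i\in\{-2,\dots,M-1\}$ modulo $2M$;
- (c) $|\eta_i(p)|\le C/d^2$ if $p-i\in\{-2,-1\}$ modulo $M$, and $|\eta_i(p)|\le C$ otherwise;
- (d) $\eta_i(p)=0$ if $id\in[-\frac18,\frac98]$ and $p-i\in\{-2,-1,0\}$ modulo $2M$.

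*Proof of Lemma 4.* Fix a smooth function $b$ with $b(t+\pi)=-b(t)$ and $b=-1$ on $[-\frac14,\frac54]$. Set
$$W_i(l)=\cos((i-l)d)\Big(1+\frac{b(id)-b(ld)}2\Big).$$
Since $W_i(l)+W_l(i)=2\cos((i-l)d)$, property (a) follows once $\mathbb E_p\eta_i(p)u_{p-l}=W_i(l)$.

Let $(\mathcal Ly)(l)=y(l+1)+y(l-1)-2y(l)\cos d$. Its kernel is spanned by $\cos ld$ and $\sin ld$. Applied to $l\mapsto u_{p-l}$, it gives $\sin d$ when $l\equiv p$ modulo $M$, and zero otherwise.

The sequence $W_i$ is a sinusoid plus an $M$-periodic sequence. So $\mathcal LW_i$ is $M$-periodic, and it is $O(d^2)$ by smoothness. It follows that
$$W_i(l)=\sum_{p=i}^{i+M-1}\frac{(\mathcal LW_i)(p)}{\sin d}\,u_{p-l}+a_1\sin((i-1-l)d)+a_2\sin((i-2-l)d)\tag{5}$$
for some $a_1,a_2$ depending on $i$. The sum vanishes at $l=i+M-1$ and $l=i+M$. Hence
$$a_2\sin d=W_i(i+M-1),\qquad a_1\sin d+a_2\sin2d=W_i(i+M),$$
and $a_1,a_2=O(1/d)$.

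Substitute $\sin((p-l)d)=u_{p-l}-u_{p+M-l}$ in (5), and let $\eta_i(p)$ be $2M$ times the resulting coefficient of $u_{p-l}$. This gives (a), (b), and (c). If $id\in[-\frac18,\frac98]$, then $W_i(l)=0$ for $|l-i-M|\le1$. Thus $a_1=a_2=0$ and $(\mathcal LW_i)(i)=(\mathcal LW_i)(i+M)=0$, which gives (d). ∎

*Proof of Theorem 2(i).* We first choose a small absolute constant $\tau>0$. We then take $M=\lceil M_0\sqrt N\rceil$ with a large absolute constant $M_0$, so that in particular $d\le\tau$ and $4d\le1/(500\sqrt N)$. The constants $C$ below do not depend on $\tau$ or $M_0$. Define
$$V_i(p)=u_{p-i}+\tau d^3\eta_i(p)+\psi_{i-p},$$
where $\psi_n=d^5+\tau^{3/2}d$ for $n\in\{-1,\dots,251\}$ modulo $2M$, and $\psi_n=d^5$ otherwise.

Interpolate a sequence $X$ on each interval $[id,(i+1)d]$ by
$$(\mathcal IX)(t)=\frac{X_i\sin((i+1)d-t)+X_{i+1}\sin(t-id)}{\sin d}.$$
The two weights are nonnegative and their sum lies in $[1,2]$. The functions $\cos t$, $\sin t$, and $u(pd-t)$ are reproduced exactly from their samples.

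*Step 1: the filter outputs are nonnegative.* Fix $p$ and $y\in[0,d]$, and let $v(t)=(\mathcal IV(p))(t+y)$. We show that $z_p(v)\ge0$.

By Lemma 4(c), $|\tau d^3\eta_i(p)|\le C_1\tau d$ with $C_1$ absolute. Wherever $u_{p-i}>0$, we have $u_{p-i}\ge\sin d\ge2C_1\tau d$. Wherever $u_{p-i}=0$, Lemma 4(b) allows $\eta_i(p)\ne0$ only for $i-p\in\{0,1,2\}$ modulo $2M$. These nodes affect $v$ only on the intervals
$$(t_n,t_n+4d),\qquad t_n=(p-1)d-y+2\pi n,\quad n\in\mathbb Z.$$
If $-4d\le t_n<1$, then $\eta$ vanishes at the corresponding nodes by Lemma 4(d). So for $t\ge0$,
$$v(t)\ge\tfrac12u(pd-y-t)+d^5+\sum_{n:\,t_n\ge1}\Big(\tau^{3/2}d\,\mathbf 1_{[t_n,t_n+252d]}(t)-2C_1\tau d\,\mathbf 1_{[t_n,t_n+4d]}(t)\Big).\tag{6}$$
In particular $v(0)\ge0$. On $[t_n-1,t_n]$, the first term is at least $(t_n-t)/4$.

Integrate (6) against $h\in\mathcal H_N$. Apply Lemma 3 to each negative term with $\sigma=4d$ and $\epsilon=\tau^{2/3}$. The exponential weights in that lemma, summed over $n$, are at most $2$ at every $t$. The three resulting terms are therefore covered by the three positive parts of (6) as soon as
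$$114\,C_1\tau^{1/3}\le1,\qquad4C_1\tau^{5/3}\le\tau^{3/2},\qquad12\,C_1\tau d\,e^{-1/(4d)}\le d^5.$$
These hold for small $\tau$ and large $M_0$. Hence $\int hv\,dt\ge0$.

*Step 2: the second moments are made shift invariant.* Put $\xi_i(p)=V_i(p)-u_{p-i}$. By Lemma 4(c), $|\xi_i(p)|\le g_{i-p}$ for a sequence $g$ whose sum over a period is at most $C\tau d$. Let $s_n=\mathbb E_pg_{n-p}g_{-p}$. With sums taken over one period,
$$|\mathbb E_p\xi_i(p)\xi_l(p)|\le s_{i-l},\qquad\bar s:=\sum_ns_n=\frac{(\sum_ng_n)^2}{2M}\le C\tau^2d^3.$$
Define a symmetric matrix of size $2M$ by
$$Y_{il}=s_{i-l}+2\bar s\,\delta_{il}-\mathbb E_p\xi_i(p)\xi_l(p).$$
It is nonnegative and diagonally dominant. So it is a nonnegative combination of the matrices $(e_i+e_l)(e_i+e_l)^T$, where the $e_i$ are unit vectors (cf. [10]).

Consequently $\Gamma=\mathbb E_pV(p)V(p)^T+Y$ is a finite sum $\sum_XXX^T$ in which each $X$ is either nonnegative or a positive multiple of some $V(p)$. By Lemma 4(a),
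$$\Gamma_{il}=\mathbb E_pu_{p-i}u_{p-l}+2\tau d^3\cos((i-l)d)+\mathbb E_p[u_{p-i}\psi_{l-p}+\psi_{i-p}u_{p-l}]+(s_{i-l}+2\bar s\,\delta_{il}).\tag{7}$$
This depends only on $i-l$ modulo $2M$.

Give $L_2(0,2\pi)$ the measure $dt/2\pi$, and let $\Pi_n$ be the projection onto the span of $\cos nt$ and $\sin nt$. Put $m_n=\sum_X\|\Pi_n\mathcal IX\|^2$. By (7), the integrand below is $d$-periodic in $y$. Its average over $[0,d]$ therefore equals its average over $[0,2\pi]$, which gives
$$\frac1d\int_0^d\sum_X(\mathcal IX)(t+y)\,(\mathcal IX)(t'+y)\,dy=\sum_{n\ge0}m_n\cos n(t-t').\tag{8}$$
By (4), (8), and Step 1, every copositive $Q$ satisfies
$$\sum_nm_nf_Q(n)=\frac1d\int_0^d\sum_Xz_p\big((\mathcal IX)(\cdot+y)\big)^TQ\,z_p\big((\mathcal IX)(\cdot+y)\big)\,dy\ge0.$$
After normalization, the $m_n$ are thus admissible weights for every $F\in\mathcal F_N$.

*Step 3: the weight at frequency one.* Let $\Phi(v)=\|\Pi_1v\|^2-\frac12\|v\|^2$. The quantity
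$$m_1-\tfrac12\sum_nm_n=\sum_X\Phi(\mathcal IX)$$
is a linear functional of $\Gamma$. On any symmetric matrix, this functional is bounded by $C$ times the largest absolute entry. The four terms in (7) contribute as follows.

1. The first contributes $0$, because $\Pi_1u=\frac12\sin$ and $\Phi(u)=0$.
2. The second contributes $2\tau d^3(\Phi(\cos)+\Phi(\sin))=\tau d^3$.
3. For $w(t)=u(pd-t)$, we have $2\Pi_1w-w=-u(t-pd)$. So the third contributes $-\langle u,\mathcal I\psi\rangle\ge-C(\tau^{3/2}d^3+d^5)$.
4. The fourth contributes at least $-C\bar s\ge-C\tau^2d^3$.

For small $\tau$, the total is at least $\tau d^3/2$. Also $\sum_nm_n\le C$, by (8) with $t=t'$. Hence the normalized weights satisfy
$$\mu_1\ge\tfrac12+\tau d^3/C\ge\tfrac12+cN^{-3/2},$$
and Lemma 1(b) applies. ∎

### B. Matching Multipliers for the Jordan Filter

Let $\sigma=N^{-1/2}$ and $\lambda=N/(3\pi)$. Take a smooth function $a$ that is positive on $(0,3\pi)$ and zero elsewhere, and define
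$$\chi(t)=\frac{a(t)^4}{2\pi\sum_{n\in\mathbb Z}a(t+2\pi n)^4},\qquad\chi_1(t)=\chi(t)+\frac{\sigma^3}{(1+t)^2}\quad(t\ge0).$$
Then $\sum_n\chi(t+2\pi n)=1/(2\pi)$. Also $|\chi'|+|\chi''|\le C\sqrt\chi$, since $\chi$ is the fourth power of a smooth function. Let $\mathcal V$ be the real Hilbert space with norm $\|v\|_{\mathcal V}^2=\int_0^\infty\chi_1v^2dt$. For the Jordan filter with pole $-\lambda$, the map $x:\mathcal V\to\mathbb R^N$ is bounded and onto.

**Lemma 5.** If $v\in\mathcal V$ and $x(v)\ge0$, then
$$\Big|\int\chi v\,e^{jt}dt\Big|^2\le\big(\tfrac14+C\sigma^3\big)\|v\|_{\mathcal V}^2.$$

*Proof of Lemma 5.* Choose a translate $\phi$ of the cosine with $\int\chi v\phi=|\int\chi ve^{jt}|$. Let $\lambda X_t$ be a Poisson variable with mean $\lambda t$, and form the Szász approximation [11]
$$g(t)=\mathbb E[(\chi\phi_-)(X_t)]=\sum_{k=0}^{N-1}(\chi\phi_-)(k/\lambda)\,e^{-\lambda t}\frac{(\lambda t)^k}{k!}.$$
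Then $\int gv\ge0$. Put $e=g-\chi\phi_-$. By the Cauchy–Schwarz inequality,
$$\int\chi v\phi\le\int(\chi\phi_++e)v\le\|v\|_{\mathcal V}\Big(\int\frac{(\chi\phi_++e)^2}{\chi_1}\Big)^{1/2}.$$
We have $\int\chi\phi_+^2=\frac14$, and $e=g\ge0$ where $\phi>0$. So it suffices to prove
$$\int_0^{3\pi}\phi_+g\le C\sigma^3,\qquad\int_0^\infty\frac{e^2}{\chi_1}\le C\sigma^3.\tag{9}$$

The variable $\Delta=X_t-t$ satisfies $\mathbb E\Delta=0$ and $\mathbb E\Delta^4=3t^2/\lambda^2+t/\lambda^3\le C\sigma^4(1+t)^2$. Let $\rho(t)$ be the distance from $t$ to the zeros of $\phi$, and let $\ell=\min(\sigma,\sigma^2/\rho)$. Then $\int_0^{4\pi}\ell^2\le C\sigma^3$.

Suppose first that $t\le4\pi$. The moment bound gives
$$\mathbb E[|\Delta|;\,|\Delta|\ge\rho]\le C\ell,\qquad\mathbb E[\Delta^2;\,|\Delta|\ge\rho]\le C\ell^2.$$
Since $\phi_+(t)\phi_-(X_t)\le\Delta^2\mathbf 1_{|\Delta|\ge\rho}$, the first estimate in (9) follows.

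Next, write
$$e(t)=\chi(t)\,\mathbb E[\phi_-(X_t)-\phi_-(t)]+\mathbb E[(\chi(X_t)-\chi(t))\phi_-(X_t)].$$
The first-order Taylor remainder of $\phi_-$ is at most $\Delta^2/2$ if $|\Delta|<\rho$, and at most $2|\Delta|$ otherwise. So the first expectation is $O(\sigma^2+\ell)$. The second equals
$$\chi'(t)\,\mathbb E[\Delta(\phi_-(X_t)-\phi_-(t))]+O(|\chi''(t)|\sigma^2+\sigma^3)=O(\sqrt\chi\,\sigma^2+\sigma^3).$$
Hence $e^2/\chi_1\le C(\ell^2+\sigma^3)$ on $[0,4\pi]$.

For $t>4\pi$, we have $0\le e(t)\le C\,\mathbb P(|\Delta|\ge t/4)\le C\sigma^4/t^2$. Thus $e^2/\chi_1\le C\sigma^5/t^2$ there, and (9) follows. ∎

*Proof of Theorem 2(ii).* By Lemma 5, for a large absolute constant $C_2$ the quadratic form
$$q(v)=\big(\tfrac12+C_2\sigma^3\big)\|v\|_{\mathcal V}^2-2\Big|\int\chi v\,e^{jt}dt\Big|^2$$
is at least $\sigma^3\|v\|_{\mathcal V}^2$ whenever $x(v)\ge0$. In particular, it is coercive on the kernel of $x$. So it has a unique minimizer on each set $\{v:x(v)=\xi\}$, and this minimizer is linear in $\xi$. The minimum is therefore a quadratic form $\xi^TQ_0\xi$, and $Q_0$ is copositive.

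Take $Q=\operatorname{diag}(Q_0,0)$ and $\hat\chi(\omega)=\int\chi e^{j\omega t}dt$. By (4),
$$f_Q(\omega)\le q(\cos\omega t)+q(\sin\omega t)=\big(\tfrac12+C_2\sigma^3\big)(1+\sigma^3)-|\hat\chi(1-\omega)|^2-|\hat\chi(1+\omega)|^2.$$
Since $\hat\chi(0)=1$, Lemma 1(c) gives the claim. ∎

### C. Number of States for a Given Accuracy

**Corollary 1.** Let $N_{\mathcal K}(\varepsilon)$ be the least degree of a positive filter $F$ such that
$$\limsup_{\zeta\to0}\big(\gamma_{\mathcal K}(R_\zeta,F)-\|R_\zeta\|_{2+}\big)\le\varepsilon.$$
As $\varepsilon\to0$,
$$N_{\rm SDP}(\varepsilon)\sim\frac{\pi^2}{8\sqrt2\,\varepsilon},\qquad N_{\rm COP}(\varepsilon)=\Theta(\varepsilon^{-2/3}).$$

*Proof of Corollary 1.* Theorem 2(ii) and the bound $\|R_\zeta\|_{2+}\ge1/\sqrt2$ give $\|R_\zeta\|_{2+}\to1/\sqrt2$. Now apply Theorems 1 and 2, with $\kappa_N=1-\pi^2/(2N)+O(N^{-2})$. ∎

**Remark 2.** These costs come from internal positivity. Let $H$ be stable and only externally positive, meaning that its impulse response $h$ is nonnegative. Then $\int w\,(h*w)\,dt\ge0$ for $w\ge0$, so Parseval's identity gives
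$$\|G\|_{2+}^2\le\max_\omega\big(|G(j\omega)|^2+\operatorname{Re}H(j\omega)\big).\tag{10}$$
By Fejér [12], there is a nonnegative cosine polynomial $K(t)=1+2r\cos t+\cdots$ of degree $m$ with $r=\cos\frac{\pi}{m+2}$. The filter with $h(t)=\beta e^{-\beta t}K(t-\pi)/(1+r)$, $\beta>0$, needs at most $2m+1$ states. As $\beta\to0$,
$$\max_\omega\operatorname{Re}H(j\omega)=H(0)\to\frac1{1+r},\qquad H(j)\to-\frac r{1+r}.$$
Fix $\beta$ small and argue as in Lemma 1(c). For $G=R_\zeta$ and $\zeta\to0$, the right-hand side of (10) has upper limit at most $\frac12+O(m^{-2})$. Thus $O(\varepsilon^{-1/2})$ states give the accuracy in Corollary 1.

## VI. Numerical Examples

The table evaluates the formulas of Theorem 1.

| $N$ | 2 | 3 | 5 | 15 |
|---|---|---|---|---|
| Infimum of $\gamma_{\rm SDP}/\lVert G\rVert_2$ | 0.9428 | 0.8944 | 0.8386 | 0.7596 |
| Optimal pole for $R_\zeta$ as $\zeta\to0$ | −0.577 | −1 | −1.732 | −5.027 |

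The single-input example in [1] has $\|G\|_2=0.5033$, and the best bound reported there is $0.3914$ with $N=15$. The uniform floor of [2] is $0.356$. By Theorem 1, no positive filter with 15 states gives an SDP bound below $0.382$. Redesigning the filter can therefore lower the reported value by at most 2.4%.

For $R_\zeta$ with $\zeta\to0$, an SDP bound within 1% of the true norm requires $N\ge122$. The externally positive filter of Remark 2 reaches this accuracy with 21 states.

## VII. Conclusion and Future Works

For single-input systems, we found the largest improvement over the $L_2$ induced norm that an internally positive filter of degree $N$ can certify. The answer is exact for the SDP, and sharp in the order of its distance to $1/\sqrt2$ for the COP. On resonators with vanishing damping, the Jordan filter is optimal for the former and of optimal order for the latter.

These results do not determine the convergence rate for one fixed system as $N\to\infty$. That rate and the best constant in Theorem 2 are left for future work.

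## Appendix: On the Impulse Responses of Positive Filters

Call $T$ an *$N$-bounded Poisson sum* if it is the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\nu(dx)=k(x)\,dx/x$, where $k$ is integrable and $0\le k\le N$. Equivalently,
$$\mathbb Ee^{-sT}=\exp\Big(-\int_0^\infty(1-e^{-sx})\,\nu(dx)\Big),\qquad s\ge0.$$
Its mean is $m=\int k$, and its variance satisfies
$$\operatorname{Var}T=\int xk(x)\,dx\ge\int_0^\infty(m-Ny)_+\,dy=\frac{m^2}{2N}.\tag{11}$$

The next lemma is an algebraic form of the known decomposition of a Markov path into a loop-erased path and a Poisson family of loops (cf. [13]).

**Lemma 6.** For $h\in\mathcal H_N$, the measure $h(t)\,dt$ is a finite nonnegative combination of laws of $N$-bounded Poisson sums.

*Proof of Lemma 6.* Expand the cofactors of $sI-A_p$ along simple paths (Mason's gain formula). This writes the Laplace transform of $h$ as a nonnegative combination of ratios $\det(sI-A')/\det(sI-A_p)$, where $A'$ is $A_p$ with the states of the path deleted.

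Since $A_p$ is Metzler, $e^{A'x}$ lies entrywise between zero and the corresponding block of $e^{A_px}$. Hence $A'$ is Hurwitz or empty, and
$$k(x):=\operatorname{tr}e^{A_px}-\operatorname{tr}e^{A'x}$$
satisfies $0\le k(x)\le\operatorname{tr}e^{A_px}\le N$. Frullani's integral, applied to each eigenvalue, gives
$$\frac{\det(sI-A')}{\det(sI-A_p)}=\frac{\det(-A')}{\det(-A_p)}\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{k(x)}x\,dx\Big).$$
The prefactor is positive. ∎

*Proof of Lemma 3.* Let $J=[1,1+\sigma]$. It suffices to prove, for every $N$-bounded Poisson sum $T$,
$$\mathbb P(T\in J)\le\frac{19}{\epsilon\sigma}\,\mathbb E(1-T)_++\epsilon\,\mathbb P(1\le T\le1+63\sigma)+e^{-1/\sigma}.\tag{12}$$
Indeed, $e^{-t}h(t+t_0-1)$ belongs to $\mathcal H_N$. Applying (12) to it through Lemma 6 and multiplying by $e^{1+\sigma}\le3$ gives the lemma.

Write $T=S+L$, where $S$ sums the points in $(0,2\sigma]$ and $L$ sums the rest. These two sums are independent. Put $\Lambda=\nu((2\sigma,\infty))$.

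*Many large points.* Suppose that $\Lambda>4/\sigma$. On the event $T\in J$, at most $1/\sigma$ points contribute to $L$. Chernoff's bound gives
$$\mathbb P(T\in J)\le e^{1/\sigma-(1-1/e)\Lambda}\le e^{-1/\sigma},$$
and (12) holds. From now on, assume that $\Lambda\le4/\sigma$.

*The event $L\ge1/2$.* If $x>2\sigma$ and $T+x\in J$, then $x\le2(1-T)_+$. Mecke's formula [14] gives
$$\mathbb P(T\in J,\ L\ge\tfrac12)\le2\,\mathbb E[L;\,T\in J]=2\int_{x>2\sigma}x\,\mathbb P(T+x\in J)\,\nu(dx)\le\frac{16}\sigma\,\mathbb E(1-T)_+.$$

*The event $L<1/2$.* Condition on $L$ and put $y=1-L\in(\frac12,1]$. Since $\mathbb P(S\le y-\sigma)\le\mathbb E(y-S)_+/\sigma$, it remains to show
$$\mathbb P(y\le S\le y+\sigma)\le\frac3\epsilon\,\mathbb P(S\le y-\sigma)+\epsilon\,\mathbb P(y\le S\le y+63\sigma).\tag{13}$$

We use the Berry–Esseen bound for Poisson sums [15], which extends to infinite intensities by truncation. It states that the distribution function of such a sum, with variance $V$, differs from the normal one with the same mean and variance by at most $V^{-3/2}\int x^3\nu(dx)$. When all points are at most $2\sigma$, this error is at most $2\beta$, where $\beta=\sigma/\sqrt V$. If the sum is $N$-bounded with mean at least $1/4$, then (11) gives $\beta\le1/88$.

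If $\mathbb ES\le1/4$, Markov's inequality gives $\mathbb P(S\le y-\sigma)\ge1/3$. If $1/4<\mathbb ES\le y$, the Berry–Esseen bound gives the same inequality. In both cases (13) follows.

If $\mathbb ES>y$, choose $\theta>0$ so that $S$ has mean $y$ under the tilted law $d\mathbb P_\theta=e^{-\theta S}d\mathbb P/Z$, where $Z=\mathbb Ee^{-\theta S}$. Tilting replaces $k(x)$ by $e^{-\theta x}k(x)$, so $S$ remains an $N$-bounded Poisson sum. Let $\beta$ refer to the tilted law, and consider
$$I_-=[y-31\sigma,\,y-\sigma],\qquad I_0=[y,\,y+\sigma],\qquad I_+=[y+33\sigma,\,y+63\sigma].$$
The standard normal density lies between $0.3$ and $0.4$ on $[-63\beta,63\beta]$. Hence
$$\mathbb P_\theta(S\in I_0)\le5\beta,\qquad\mathbb P_\theta(S\in I_\pm)\ge9\beta-4\beta=5\beta.$$
Undoing the tilt gives
$$\mathbb P(S\in I_0)^2\le(5\beta Z)^2e^{2\theta(y+\sigma)}\le\mathbb P(S\in I_-)\,\mathbb P(S\in I_+).$$
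The arithmetic–geometric mean inequality now yields (13). ∎
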